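\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\spread}{spread}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ketbra}[2]{\lvert{#1}\rangle\langle{#2}\rvert}
\newcommand{\summary}[1]{\begin{center}\fbox{\begin{minipage}{.75\linewidth}#1\end{minipage}}\end{center}}

\begin{document}

\title{Input Redundancy Bounds by Deleting Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Parameterized Quantum Circuit (PQC) has to read its input several times in order to compute a complicated function. Gil Vidal and Theis made this precise: with linear input encoding, the Fourier rank of the output is at most the spread of the encoding weights.

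We prove their theorem directly from the definition of the circuit, by an induction of a few lines. By linearity, the first encoding gate may be assumed to act as a scalar, and then it can be deleted. We also prove both of their bounds for arcsine encoding. One of these rested on a lemma stated without proof. We derive it from Liouville's theorem and extend it to arbitrary Hamiltonians.

\par\noindent
\textbf{Keywords:} Parameterized Quantum Circuits, data re-uploading, Fourier rank; lower bounds.
\end{abstract}

\maketitle

\section{Introduction}
In many models of quantum machine learning, classical data enters a circuit through rotation angles, and the prediction is the expectation value of an observable. The same datum is commonly fed into several rotations. Mitarai, Negoro, Kitagawa and Fujii~\cite{MNKF}, for instance, use $n$ rotations by $\arcsin x$ to produce polynomials of degree~$n$.

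Gil Vidal and Theis~\cite{GT} showed that such repetition cannot be avoided. They call the number of input-dependent gates the \textit{input redundancy}. Their main theorem \cite[Theorem~4]{GT} limits the number of frequencies in the output, and so bounds the redundancy from below.

\subsection{The research presented in this paper}
Our aim is to prove that theorem with as little apparatus as possible. Its substance is the description of the Fourier spectrum of a circuit, for which we know four earlier routes.
\begin{enumerate}
\item The proof in~\cite{GT} imports the spectrum from~\cite{GTcalc}, where one shows periodicity, evaluates the Fourier integrals, and applies Fourier inversion.
\item Schuld, Sweke and Meyer \cite[Section~I]{SSM} diagonalize the encoding gates of a unitary circuit, write the output as a sum over pairs of index paths, and group the pairs by frequency. See \cite[Proposition~E.1]{CDW} for a recent version.
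\item Koczor and Benjamin \cite[Section~II]{KB} and Fontana et al.\ \cite[Section~II]{FRDC} construct three fixed superoperators for each Pauli rotation, express the rotation through them, and multiply out.
\item Caro et al.\ \cite[Section~3]{Caro} split the density matrix into frequency components, one gate at a time.
\end{enumerate}
The last two are the shortest, and the last is the closest to ours. All four build an expansion of the output. The theorem, however, only asserts that the output lies in a certain vector space, and that can be checked on any spanning set of initial matrices.

\subsection{Example}
Rotate one qubit about the $Z$-axis by the angle $2\pi t$. The matrices $\ketbra00$ and $\ketbra11$ stay fixed, while $\ketbra01$ and $\ketbra10$ are multiplied by $e^{-2\pi it}$ and $e^{2\pi it}$. On each of the four, the gate is just a number, which can be pulled out in front of the rest of the circuit. What remains is a circuit with one gate fewer. Two of these matrices are not states, so we shall allow circuits to start from any matrix.

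\subsection{Results}
We prove the main theorem and all three redundancy bounds of~\cite{GT} (there, Theorem~4 and Corollaries 5, 9 and~11). The extension to arbitrary Hamiltonians in \cite[Remark~7]{GT} is included. No result about quantum circuits is assumed.

For the main theorem, the only computation on a gate is the one in the example. We need no Fourier integrals, path sums, auxiliary superoperators or frequency components of states. The gain over routes (3) and~(4) is modest, and it is one of economy rather than mechanism. The one-gate identity is standard (see \cite[Eqs.~(18)--(20)]{Caro}), and unrolling our induction would give back the path sum. Induction on the number of input gates is also familiar from the polynomial method~\cite{BBCMW}.

More is gained for arcsine encoding. The degree bound \cite[Corollary~9]{GT} depends on \cite[Lemma~8]{GT}, whose proof is left to a thesis~\cite{GVthesis} that we have not seen. We give a short, complete proof by letting the input be complex. It also removes the restriction to two-level Hamiltonians.

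\subsection{Paper organization}
Section~\ref{sec:background} fixes the model. The main theorem is proved in Section~\ref{sec:linear} and the arcsine bounds in Section~\ref{sec:arcsin}. Section~\ref{sec:outlook} concludes.

\section{Background}\label{sec:background}
\subsection{MiNKiF PQCs}
We use the model of~\cite{GT}, named there after the authors of~\cite{MNKF}. Let $H_1,\dots,H_n$ be Hermitian matrices. The $j$th \textit{encoding gate} is the map
\[
  U_j(t)\colon \rho\mapsto e^{-2\pi itH_j}\,\rho\,e^{2\pi itH_j},
\]
and an \textit{expectation value function} with input redundancy~$n$ is a function
\begin{equation}\label{eq:f}
  f(\eta)=\tr\bigl(M\,V_nU_n(\eta_n)\cdots V_1U_1(\eta_1)\,\rho\bigr),
  \qquad \eta\in\RR^n .
\end{equation}
Here $\rho$ is the state that reaches the first encoding gate and $M$ is an observable. The quantum operations $V_j$ do not depend on~$\eta$. They may contain trained gates, noise, measurements and classical control.

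We use only that the $V_j$ are linear maps on matrices. Formula~\eqref{eq:f} therefore makes sense for every matrix~$\rho$, with $f$ complex-valued in general.

\subsection{Eigenvalue differences}
Let $D_j$ be the set of all differences $\mu-\lambda$ of eigenvalues of~$H_j$, and put $D:=D_1\times\dots\times D_n$. Then $0\in D$ and $D=-D$. The principal case in~\cite{GT}, which we call the \textit{two-level case}, is that every $H_j$ has eigenvalues $\pm\frac12$. In that case $D=\{0,\pm1\}^n$.

\section{Linear input encoding}\label{sec:linear}
In linear encoding, the input $x\in\RR$ enters as $\eta=xa+b$, with $a,b\in\RR^n$. Writing $\bullet$ for the dot product, set
\[
  \chi_k(x):=e^{2\pi ikx},\qquad
  K_a:=\{w\bullet a\mid w\in D\},\qquad
  \spread(a):=\tfrac12\,\bigl|K_a\setminus\{0\}\bigr| .
\]
The spread is an integer because $K_a=-K_a$.

\begin{definition}[\cite{GT}]
The \textit{Fourier rank} of a function $h$ at $x_0$ is the least $r$ such that, near~$x_0$, $h$ is a complex linear combination of $\chi_0$ and $2r$ further functions $\chi_k$, $k\in\RR$. It is infinite if there is no such~$r$.
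\end{definition}

\begin{theorem}[Gil Vidal and Theis]\label{thm:main}
For every expectation value function $f$ and all $a,b\in\RR^n$, the function $h(x):=f(xa+b)$ has Fourier rank at most $\spread(a)$ at every point.
\end{theorem}

\begin{proof}
We show by induction on $n$ that, for every matrix $\rho$ in~\eqref{eq:f},
\begin{equation}\label{eq:span}
  f\in\operatorname{span}\bigl\{\eta\mapsto e^{2\pi i\,w\bullet\eta}\bigm| w\in D\bigr\}.
\end{equation}
This suffices, since at $\eta=xa+b$ the exponential becomes a constant multiple of $\chi_{w\bullet a}$.

If $n=0$, then $f$ is constant. Let $n\ge1$. As $f$ is linear in~$\rho$, we may assume $\rho=\ketbra uv$ with $H_1u=\lambda u$ and $H_1v=\mu v$, because such matrices span all matrices. Then
\[
  U_1(\eta_1)\,\rho=e^{2\pi i(\mu-\lambda)\eta_1}\rho,
  \qquad \mu-\lambda\in D_1 .
\]
So $f$ is this scalar times the output of the remaining circuit, which starts from $V_1\rho$ and has the encoding gates $U_2,\dots,U_n$. The induction hypothesis for that circuit gives~\eqref{eq:span}.
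\end{proof}

\begin{corollary}\label{cor:linear}
In the two-level case, suppose that $h(x)=f(xa+b)$ near~$x_0$, and let $r$ be the Fourier rank of $h$ at~$x_0$. Then $n\ge\log_3(2r+1)\ge\log_3(r+1)$.
\end{corollary}

\summary{With linear encoding, $n$ two-level gates yield at most $3^n$ frequencies, whatever else the circuit does.}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The Fourier rank at $x_0$ depends only on the values near~$x_0$. Hence Theorem~\ref{thm:main} gives $2r+1\le|K_a|\le|D|=3^n$.
\end{proof}

For arbitrary Hamiltonians, the same line gives $2r+1\le\prod_j|D_j|$.

\begin{remark}\label{rem:converse}
In \cite[Remark~1]{GT}, two-level expectation value functions are also described as the real linear combinations of the products $\prod_j\tau_j(2\pi\eta_j)$ with $\tau_j\in\{1,\sin,\cos\}$. By Euler's formula, these are the real-valued members of the space in~\eqref{eq:span}. All of them have the form~\eqref{eq:f}, so nothing is lost by starting from circuits.

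To see this, use the product construction of~\cite{MNKF}: start $n$ qubits in $\lvert0\rangle$ and let $H_j$ be $\sigma_Y/2$ on qubit~$j$. On that qubit, the observables $\mathbf 1,\sigma_X,\sigma_Z$ have expectations $1,\sin2\pi\eta_j,\cos2\pi\eta_j$. Now take for $M$ the corresponding combination of tensor products.
\end{remark}

\begin{remark}
The bound $n\ge\log_3(2r+1)$ is attained with the ternary weights of~\cite{STJ}. In the circuit just described, take $a_j=3^{j-1}$, $b=0$ and $M=(\mathbf 1+2\sigma_Z)^{\otimes n}$. The output $\prod_j(\chi_{-a_j}+1+\chi_{a_j})$ is a sum of $3^n$ distinct~$\chi_k$. These are linearly independent on every interval, being eigenfunctions of $d/dx$ with distinct eigenvalues.
\end{remark}

\section{Arcsine input encoding}\label{sec:arcsin}
Let $s_j(x):=a_jx+b_j$, and let $I$ be a nonempty open interval on which $|s_j|\le1$ for all~$j$. With arcsine encoding, the output on $I$ is\footnote{The position of the factor $2\pi$ varies within \cite[Section~4]{GT}. We follow Eq.~(13) and Corollary~11 there.}
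\begin{equation}\label{eq:g}
  g(x):=f\Bigl(\frac{\arcsin s_1(x)}{2\pi},\dots,\frac{\arcsin s_n(x)}{2\pi}\Bigr).
\end{equation}
A gate with $a_j=0$ is constant. We merge such gates into the fixed operations, which only strengthens the bounds below. Thus all $a_j\ne0$, and $|s_j|<1$ on $I$ because $I$ is open. By~\eqref{eq:span}, $g$ is a linear combination of the functions
\begin{equation}\label{eq:products}
  \prod_{j=1}^n e^{iw_j\arcsin s_j(x)},\qquad w\in D .
\end{equation}

In the two-level case, the factors are $1$ and $c_j\pm is_j$, where $c_j:=(1-s_j^2)^{1/2}$. An algebraic treatment has to account for relations among these square roots. For example, the four functions $\sqrt{(x+p)(q-x)}$ with $p,q\in\{1,2\}$ are multiples of such roots. No two are proportional, yet their product is a polynomial on $\left]-1,1\right[$. We avoid this issue by using only that the branch points are real.

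The next lemma combines two textbook facts. One is the identity theorem. The other is Liouville's theorem, in the form that an entire function bounded by $C(1+|z|)^d$, with $d\ge0$ real, is a polynomial of degree at most~$d$.

\begin{lemma}\label{lem:liouville}
Let $d\ge0$, and let $G$ be holomorphic on $\Omega:=I\cup(\CC\setminus\RR)$ with $|G(z)|\le C(1+|z|)^d$. If $h\colon\RR\to\CC$ is real-analytic and $h=G$ on~$I$, then $h$ is a polynomial of degree at most~$d$.
\end{lemma}

\begin{proof}
Fix $x_0\in I$. For each $R>|x_0|$, the local power series of $h$ extend it holomorphically to a thin open rectangle $B\supset[-R,R]$. Both $B$ and $\Omega$ are star-shaped about~$x_0$, so $B\cap\Omega$ is connected, and $h=G$ there by the identity theorem. As $R$ is arbitrary, the function that equals $h$ on $\RR$ and $G$ off $\RR$ is entire. By continuity it obeys the growth bound everywhere, and Liouville's theorem applies.
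\end{proof}

Let $\Delta_j:=\max D_j$ be the distance between the extreme eigenvalues of~$H_j$.

\begin{corollary}\label{cor:degree}
If a real-analytic function $h\colon\RR\to\CC$ agrees with~\eqref{eq:g} on~$I$, then $h$ is a polynomial of degree at most $\Delta_1+\dots+\Delta_n$. In the two-level case, $n\ge\deg h$.
\end{corollary}

\summary{Among the functions analytic on all of $\RR$, a circuit with $n$ two-level arcsine gates can match on an interval only the polynomials of degree at most~$n$.}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
The principal arcsine is holomorphic on $\left]-1,1\right[\cup(\CC\setminus\RR)$, and each $s_j$ maps $\Omega$ into this set. So the functions~\eqref{eq:products}, and with them~$g$, extend holomorphically to~$\Omega$.

If $\theta=\arcsin s$, then $e^{i\theta}$ and $e^{-i\theta}$ differ by $2is$, and one of them has modulus at most~$1$. Hence $e^{|\operatorname{Im}\theta|}\le1+2|s|$. Since $|w_j|\le\Delta_j$, the $j$th factor of~\eqref{eq:products} has modulus at most $(1+2|s_j(z)|)^{\Delta_j}$ at $z\in\Omega$. Lemma~\ref{lem:liouville} therefore applies with $d=\sum_j\Delta_j$.
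\end{proof}

The bound is attained: with $M=\sigma_X^{\otimes n}$ and all $s_j(x)=x$, the circuit of Remark~\ref{rem:converse} outputs~$x^n$.

The last bound concerns targets that need not be analytic on all of~$\RR$. As in~\cite{GT}, an \textit{sc-monomial} is a product $\prod_{j\in S}s_j\prod_{j\in T}c_j$ with $S$ and $T$ disjoint, for any choice of the affine functions~$s_j$. The \textit{sc-rank} of $h$ at $x_0$ is the least number of sc-monomials, with all radicands positive at~$x_0$, of which $h$ is a real linear combination near~$x_0$.

\begin{corollary}\label{cor:sc}
In the two-level case, suppose that a real-valued function $h$ agrees with~\eqref{eq:g} on~$I$. Then its sc-rank at every $x_0\in I$ is at most~$3^n$.
\end{corollary}

\summary{With arcsine encoding, the output of a circuit with $n$ two-level gates is a combination of at most $3^n$ sc-monomials.}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
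The $j$th factor of~\eqref{eq:products} is $1$ or $c_j\pm is_j$. So on~$I$, $h$ is a complex combination of the $3^n$ products that choose one of $1,s_j,c_j$ for each~$j$. These are real sc-monomials with radicands positive on~$I$. Taking real parts makes the coefficients real.
\end{proof}

\begin{remark}
Lemma~\ref{lem:liouville} also yields \cite[Lemma~8]{GT}, which draws the same conclusion for linear combinations of sc-monomials with $|S|+|T|\le d$ and radicands positive on a common interval~$I$. Indeed, $1-s^2$ is a nonpositive real number only if $s$ is real and $|s|\ge1$. With principal square roots, such a combination is therefore holomorphic on $\Omega$ and bounded by $C(1+|z|)^d$.
\end{remark}

\section{Conclusions and outlook}\label{sec:outlook}
The theorem of Gil Vidal and Theis needs two facts: circuits are linear, and an encoding gate acts by scalars on a spanning set of matrices. Their degree bound needs, in addition, that $e^{\pm i\arcsin z}$ is holomorphic off the real axis and grows at most linearly.

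As in~\cite{GT}, all statements here concern exact representation. The induction applies to any activation function, since \eqref{eq:span} does not involve one. Lemma~\ref{lem:liouville} rests on analytic continuation, and a version for approximate representation would need a quantitative substitute.

\end{document}
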